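# Limit laws of the extended cross-data-matrix statistic for heavy-tailed high-dimensional data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the extended cross-data-matrix (ECDM) statistic of Yata and Aoshima in a linear model whose independent components have bounded moments of some order $s\in(2,4]$. We show that, on scales at least as large as its normal-theory standard deviation, the statistic has the same limit laws as an explicit function of a random diagonal matrix and an independent Gaussian Wigner matrix. No condition is placed on the dimensions, the eigenvalues or the strength of the correlation, and the limits can have stable components. When $s>8/3$ or one of the two vectors is a scalar, we find the exact eigenvalue condition under which the usual normal limit holds for all null and local models. When $s>8/3$, no other statistic has that limit under a weaker condition. For a scalar response and eigenvalues bounded away from zero and infinity, $8/3$ is the smallest number of moments that suffices throughout the regime $p/n\to\infty$.

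**Keywords:** Cross-data-matrix methodology; HDLSS; Infinite fourth moment; Invariance principle; Stable law.

## 1. Introduction

When the dimension exceeds the sample size, tests of correlation are often based on an unbiased estimator of the squared norm of a cross-covariance. Yata and Aoshima [15] constructed such an estimator by the extended cross-data-matrix (ECDM) methodology. Their Theorem 2.1 gives its asymptotic normality for a scalar response, and they extended it to vector responses in [16]. Both results require fourth moments, a sphericity condition and a local alternative. Zhong and Chen [17] studied a related U-statistic for regression coefficients.

Later work relaxed the last two requirements. Han and Shen [6] proved non-null central limit theorems for distance covariance with Gaussian data and bounded spectra. Huang et al. [10] and Huang, Austern and Orbanz [9] approximated high-dimensional U-statistics by Gaussian polynomials without eigenvalue conditions. Their kernels need more than two moments, which in the present problem generally means more than four moments of the data. For infinite fourth moments, see Heiny and Kleemann [8] on sample covariance matrices, and Li et al. [11], Chen et al. [2] and Heiny et al. [7] on sample correlation matrices. These papers concern populations with independent coordinates. In this paper, we remove the three requirements of [15, 16] at once and determine the law that replaces the normal one.

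Let $(x_j,y_j)\in\mathbb R^p\times\mathbb R^q$, $j=1,\dots,n$, with $n\ge4$, follow the model
$$x_j=\Gamma_1w_j+\mu_1,\qquad y_j=\Gamma_2w_j+\mu_2. \tag{1}$$
Here $\Gamma_1=(a_1,\dots,a_r)$ and $\Gamma_2=(b_1,\dots,b_r)$ are nonzero, and the $w_j=(w_{1j},\dots,w_{rj})^T$ are i.i.d. with mean zero and covariance $I_r$. All parameters and distributions may depend on $n$, and limits are taken as $n\to\infty$. For a fixed $s\in(2,4]$, our standing assumption is:

**(A-i)** $w_{1j},\dots,w_{rj}$ are independent and $E|w_{kj}|^s\le M$, where $M$ does not depend on $k$ or $n$.

Let $\Sigma_i=\Gamma_i\Gamma_i^T$ and $\Sigma_*=\Gamma_1\Gamma_2^T$. Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\Sigma_1$ and $\Sigma_2$, extended by zeros. Put
$$\Delta=\|\Sigma_*\|_F^2,\qquad F=\|\Sigma_1\|_F\|\Sigma_2\|_F,\qquad \delta=\sqrt2F/n.$$
The hypothesis of no correlation is $H_0:\Delta=0$. The theorems of [15, 16] state that the ECDM statistic satisfies
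$$(\widehat T_n-\Delta)/\delta\Rightarrow N(0,1) \tag{2}$$
and $\mathrm{Var}(\widehat T_n)/\delta^2\to1$, under (A-i) with $s=4$ and the following conditions:

**(A-ii)** $\lambda_1\nu_1/F\to0$;

**(A-iii)** $\Delta=O(\delta)$.

**Remark 1.** The model of [15] is (1) with $q=1$, the response noise being one of the components. In that case (A-ii) is equivalent to $\mathrm{tr}(\Sigma_1^4)/\mathrm{tr}(\Sigma_1^2)^2\to0$, and (A-iii) is their (A-iv). The papers [15, 16] also allow a factorization of mixed moments up to order eight in place of independence. We do not treat that variant.

We write $t=s/2$, $\xi_{kj}=w_{kj}^2-1$, $P=\Gamma_1^T\Gamma_1$, $Q=\Gamma_2^T\Gamma_2$ and
$$g_{kl}=(PQ)_{kl}=a_k^T\Sigma_*b_l,\qquad \Upsilon=\sum_{k,l}g_{kl}^2,\qquad h_k=\{(P^2)_{kk}(Q^2)_{kk}\}^{1/2}.$$
The entrywise $\ell_t$ norm of an array is $|\cdot|_t$, and the $L_t$ norm of a random variable is $\|\cdot\|_t$. The symbol $\circ$ denotes the entrywise product.

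Section 2 gives the general approximation, together with normal and non-normal limits. Section 3 determines when (2) holds with fewer than four moments and applies the answer to the correlation test. All proofs are in Appendix A.

## 2. Limit laws of the ECDM statistic

### 2.1. The statistic

For each pair $i<j$, the ECDM methodology divides $\{1,\dots,n\}$ into a set of size $n_1=\lceil n/2\rceil$ containing $i$ and a set of size $n_2=n-n_1$ containing $j$. We use no other property of these nonrandom divisions. Let $\bar x_{1,ij},\bar y_{1,ij}$ and $\bar x_{2,ij},\bar y_{2,ij}$ be the sample means over the two sets. The statistic is
$$\widehat T_n=\frac{2n_1n_2}{n(n-1)(n_1-1)(n_2-1)}\sum_{i<j}(x_i-\bar x_{1,ij})^T(x_j-\bar x_{2,ij})\,(y_i-\bar y_{1,ij})^T(y_j-\bar y_{2,ij}). \tag{3}$$

### 2.2. Asymptotic distribution for arbitrary covariance structures

Let $D$ be the diagonal matrix with entries $n^{-1}\sum_jw_{kj}^2$, $k=1,\dots,r$. Let $Z$ be a symmetric $r\times r$ matrix, independent of the data, with zero diagonal and independent $N(0,1)$ entries above the diagonal. Define
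$$\widetilde T_n=\big\|\Gamma_1(D+n^{-1/2}Z)\Gamma_2^T\big\|_F^2-\frac{E\|\Gamma_1Z\Gamma_2^T\|_F^2}{n}-\frac1{n^2}\sum_{k}\|a_k\|^2\|b_k\|^2\sum_j\xi_{kj}^2. \tag{4}$$
The data enter (4) only through the $r$ independent pairs $(\sum_j\xi_{kj},\sum_j\xi_{kj}^2)$. Our main result is as follows.

**Theorem 2.1.** *Assume (A-i). Let $\kappa=\kappa_n>0$ satisfy $\delta=O(\kappa)$ and $\Upsilon^{1/2}=o(n\kappa)$. If one of*
$$(\widehat T_n-\Delta)/\kappa\qquad\text{and}\qquad(\widetilde T_n-\Delta)/\kappa$$
*is bounded in probability, then so is the other, and the Lévy distance between their laws tends to zero. In particular, one converges in distribution if and only if the other does, and the limits agree.*

**Remark 2.** The conditions on $\kappa$ restrict only the normalization. They hold in every model when $\delta+(\Upsilon/n)^{1/2}=O(\kappa)$. The left side is the normal-theory order of the standard deviation of $\widehat T_n$; see Lemma 3.1 of [16]. Under $H_0$ they reduce to $\delta=O(\kappa)$. The variance of $\widehat T_n$ may be infinite.

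### 2.3. Normal and non-normal limits

Let $G=|P\circ Q|_t$ and $H=|(h_k)|_t$. Put
$$\tau^2=\frac{2(F^2+\Delta^2)}{n^2}+\frac4n\sum_{k<l}(g_{kl}+g_{lk})^2,\qquad L=\frac2n\sum_{k,j}g_{kk}\xi_{kj},$$
$$\eta=\lambda_1\nu_1/n+n^{4/s-2}G+n^{2/s-3/2}H.$$
Below, $N$ is a standard normal variable independent of everything else. The next result does not assume (A-iii).

**Corollary 2.1.** *Assume (A-i).*

*(i) If $\eta=o(\tau)$, the conclusion of Theorem 2.1 holds for every $\kappa\ge\tau$ with $\widetilde T_n-\Delta$ replaced by $\tau N+L$.*

*(ii) Let $s=4$ and $\lambda_1\nu_1=o(n\tau)$, which is implied by (A-ii). Suppose that the variables $\xi_{k1}^2/E\xi_{k1}^2$ with nonzero denominator are uniformly integrable over $k$ and $n$. Then*
$$(\widehat T_n-\Delta)/\mathrm{Var}(\widehat T_n)^{1/2}\Rightarrow N(0,1).$$

The integrability condition holds when all components have one fixed law with a finite fourth moment.

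Suppose instead that all components have one fixed law for which $x^\beta\Pr(w_{11}^2>x)$ has a finite positive limit as $x\to\infty$, where $1<\beta<2$. It is classical (see [13]) that
$$\Big(n^{-1/\beta}\sum_j\xi_{1j},\ n^{-2/\beta}\sum_j\xi_{1j}^2\Big)\Rightarrow(\zeta,\chi),$$
where $\zeta$ and $\chi$ are stable with indices $\beta$ and $\beta/2$. Let $(\zeta',\chi')$ be an independent copy.

**Corollary 2.2.** *For such components and $c\in(0,\infty)$, the following hold.*

*(i) If $x_j=(w_{1j},\dots,w_{pj})^T$, $y_j=w_{1j}$ and $p/n^{2/\beta}\to c$, then*
$$(\widehat T_n-1)/\delta\Rightarrow N+(2/c)^{1/2}\zeta.$$

*(ii) If $x_j=((w_{1j}+w_{2j})/\sqrt2,w_{3j},\dots,w_{p+1,j})^T$, $y_j=(w_{1j}-w_{2j})/\sqrt2$ and $p/n^{4/\beta-2}\to c$, then $H_0$ holds and*
$$\widehat T_n/\delta\Rightarrow N+(32c)^{-1/2}\{(\zeta-\zeta')^2-\chi-\chi'\}.$$

## 3. Number of moments required for the correlation test

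### 3.1. A necessary and sufficient eigenvalue condition

Fix sequences of matrices $\Sigma_1$ and $\Sigma_2$. Call a sequence of models (1) *admissible* if it has these covariance matrices and satisfies (A-i), for some $M$, and (A-iii). Define
$$\Lambda_s=\begin{cases}\big\{\sum_m(\lambda_m\nu_m)^{s/2}\big\}^{2/s}&\text{if }8/3<s\le4,\\[3pt] \nu_1\max_m m^{4/s-3/2}\lambda_m&\text{if }2<s\le8/3\text{ and }q=1.\end{cases}$$

**Theorem 3.1.** *Suppose that $s>8/3$ or $q=1$. The following are equivalent:*

*(a) $n^{4/s-1}\Lambda_s/F\to0$;*

*(b) the convergence (2) holds for every admissible sequence.*

*If in addition $s\ge8/3$, they are also equivalent to:*

*(c) some statistic $T_n$, which may depend on $\Sigma_1$ and $\Sigma_2$, satisfies $(T_n-\Delta)/\delta\Rightarrow N(0,1)$ for every admissible sequence.*

Since $\lambda_1\nu_1\le\Lambda_4\le(\lambda_1\nu_1F)^{1/2}$, condition (a) with $s=4$ is exactly (A-ii).

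**Remark 3.** Suppose that $q\le p$ and that the eigenvalues of $\Sigma_1$ and $\Sigma_2$ are bounded away from zero and infinity. Then (a) reads
$$\frac{p}{(n^2q)^{4/s-1}}\to\infty\quad(s>8/3),\qquad \frac{p}{n^{(4-s)/(2s-4)}}\to\infty\quad(s\le8/3,\ q=1).$$
Thus the smallest $s$ that gives (b) whenever $p/n\to\infty$ is $8/3$ for $q=1$. It is $3$ if every $q\le p$ is allowed.

**Remark 4.** Necessity refers to the whole admissible class, so a particular model may satisfy (2) when (a) fails. We have no exact eigenvalue criterion for $s\le8/3$ and $q>1$, although Section 2 applies there. We also leave open whether another statistic can improve on (a) when $s<8/3$.

### 3.2. Test of correlations

Let $W_{1n}$ be (3) with $y$ replaced by $x$, and let $W_{2n}$ be (3) with $x$ replaced by $y$. The test of [16] rejects $H_0$ when $\widehat T_n>z_\alpha\widehat\delta$. Here $\widehat\delta=(2W_{1n}W_{2n})^{1/2}/n$, $\Phi(z_\alpha)=1-\alpha$, and $\Phi$ is the standard normal distribution function. For $q=1$, the test of [15] uses the squared sample variance of $y$ in place of $W_{2n}$.

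**Corollary 3.1.** *Suppose that $s>8/3$ or $q=1$. Under (A-i) and (a), both tests have rejection probability $\Phi(\Delta/\delta-z_\alpha)+o(1)$, with no restriction on $\Delta$. In particular, their size tends to $\alpha$.*

## Appendix A

We take $\mu_1=0$ and $\mu_2=0$ without loss of generality. Constants $C$ depend only on $s$ and $M$, and $\gamma=1-1/t\in(0,1/2]$. We use two moment inequalities. First, independent centered variables satisfy
$$E\Big|\sum_iX_i\Big|^t\le2\sum_iE|X_i|^t \tag{A.1}$$
by von Bahr and Esseen [1]. Second, a multilinear polynomial $f$ of degree at most four in independent standardized variables with $s$th absolute moments at most $M$ satisfies
$$\|f\|_s\le C\|f\|_2. \tag{A.2}$$
To see this, write $f=Ef+\sum_kX_kf_k(X_1,\dots,X_{k-1})$. The inequalities of Burkholder and Minkowski give $\|f-Ef\|_s^2\le C\sum_k\|f_k\|_s^2$, and induction on the degree applies.

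Let $v_k=a_k\otimes b_k$ and $\sigma=\sum_kv_k$, so that $\|\sigma\|^2=\Delta$ and $v_k^Tv_l=P_{kl}Q_{kl}$. As in [15], we separate squares from cross products:
$$z_j=x_j\otimes y_j=\sigma+u_j+d_j,\qquad u_j=\sum_{k\ne l}(a_k\otimes b_l)w_{kj}w_{lj},\qquad d_j=\sum_kv_k\xi_{kj}.$$
Let $A=\mathrm{Var}(u_j)$, and let $\tilde u_j$ be i.i.d. $N(0,A)$ vectors independent of the data. Put $e_j=u_j+d_j$, $\tilde e_j=\tilde u_j+d_j$ and
$$\psi(e,e')=(\sigma+e)^T(\sigma+e')-\Delta,\qquad c_n=\frac1{n(n-1)},\qquad V=c_n\sum_{i\ne j}\psi(e_i,e_j).$$
Define $\widetilde V$ in the same way from the $\tilde e_j$.

**Lemma A.1.** *Let $S=\Sigma_1\otimes\Sigma_2$. Then $A\le2S$ and $\Upsilon\le\lambda_1\nu_1\Delta$. Each of $\lambda_1\nu_1$, $\Delta$, $|P\circ Q|_1$, $\sum_kh_k$, $G$ and $H$ is at most $F$. Moreover,*
$$|P\circ Q|_2^2\le\sum_kh_k^2\le\lambda_1\nu_1F,\qquad \mathrm{tr}(A^2)=F^2+\Delta^2+O(\lambda_1\nu_1F).$$

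*Proof of Lemma A.1.* We have $\Delta=\mathrm{tr}(PQ)\le|P\circ Q|_1\le\sum_kh_k\le F$ by the Cauchy–Schwarz inequality. Also $|\cdot|_t\le|\cdot|_1$, $h_k\le\lambda_1\nu_1\le F$ and $\Upsilon=\sigma^TS\sigma\le\lambda_1\nu_1\Delta$.

Direct calculation gives $A=S+S_1-2S_2$, where
$$S_1=\sum_{k,l}(a_k\otimes b_l)(a_l\otimes b_k)^T,\qquad S_2=\sum_kv_kv_k^T.$$
Since $S=\sum_{k,l}(a_k\otimes b_l)(a_k\otimes b_l)^T$, we have $-S\le S_1\le S$ and $0\le S_2\le S$. The remaining claims follow from
$$\mathrm{tr}(S^2)=F^2,\quad \mathrm{tr}(S_1^2)=\Delta^2,\quad \mathrm{tr}(SS_1)=\Upsilon,\quad |P\circ Q|_2^2=\mathrm{tr}(S_2^2)\le\mathrm{tr}(SS_2)=\sum_kh_k^2.\qquad\square$$

**Lemma A.2.** *Under (A-i), and with a suitable coupling of $Z$ and the $\tilde u_j$,*
$$\|\widehat T_n-\Delta-V\|_t\le C(n^{-\gamma}\delta+\Upsilon^{1/2}/n),\qquad \|\widetilde T_n-\Delta-\widetilde V\|_t\le Cn^{-\gamma}\delta.$$

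*Proof of Lemma A.2.* Let $\sum^*$ denote summation over distinct observation indices. We first show that, for coefficients bounded by one in absolute value,
$$\begin{aligned}\Big\|\sum\nolimits^*c_{ij}d_i^Td_j\Big\|_t&\le Cn^{2/t}G,\qquad \Big\|\sum\nolimits^*c_{ij}d_i^Tu_j\Big\|_t\le Cn^{1/t+1/2}H,\\ \Big\|\sum\nolimits^*c_{ijj'}d_i^T(x_j\otimes y_{j'})\Big\|_t&\le Cn^{1/t+1}H.\end{aligned} \tag{A.3}$$
Choose a uniformly random subset $J$ of the observations. Keep only the terms for which $i\notin J$ and the other indices lie in $J$. The full sum is $4$ or $8$ times the average of the restricted sum, so it suffices to bound the latter for fixed $J$.

The restricted sum has the form $\sum_{i\notin J}\sum_k\xi_{ki}v_k^Tf_i$, where the $f_i$ depend only on the observations in $J$. Conditional use of (A.1) bounds its $t$th absolute moment by $C\sum_{i,k}E|v_k^Tf_i|^t$. For the first sum, (A.1) gives $E|v_k^Tf_i|^t\le Cn\sum_l|P_{kl}Q_{kl}|^t$. For the other two, orthogonality and $v_k^TSv_k=h_k^2$ bound $E(v_k^Tf_i)^2$ by $Cnh_k^2$ and $Cn^2h_k^2$, respectively. This proves (A.3), also with $\tilde u_j$ in place of $u_j$.

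Next we expand (3). For the half containing $i$,
$$\frac{n_1}{n_1-1}(x_i-\bar x_{1,ij})\otimes(y_i-\bar y_{1,ij})=\sum_{l,l'}f_{ll'}\,x_l\otimes y_{l'},$$
where $l,l'$ range over that half, $\sum_lf_{ll}=1$ and
$$|f_{ll'}-1\{l=l'=i\}|\le C\big(n^{-1}1\{i\in\{l,l'\}\}+n^{-2}\big).$$
For fixed $l,l'$, the right side sums over $i$ to $O(1/n)$. The same statements hold for the other half. Multiplying the two expansions and summing over pairs gives
$$\widehat T_n=\sum\nolimits^*\alpha_{ij}z_i^Tz_j+\sum\nolimits^*\alpha_{ijj'}z_i^T(x_j\otimes y_{j'})+\sum\nolimits^*\alpha_{ii'jj'}(x_i\otimes y_{i'})^T(x_j\otimes y_{j'}). \tag{A.4}$$
Here $\sum^*\alpha_{ij}=1$ and, uniformly in the indices,
$$\alpha_{ij}=\alpha_{ji}=c_n+O(n^{-3}),\qquad \alpha_{ijj'}=O(n^{-3}),\qquad \alpha_{ii'jj'}=O(n^{-4}).$$

The first sum in (A.4) differs from $\Delta+V$ by $\sum^*(\alpha_{ij}-c_n)\psi(e_i,e_j)$. The linear part of this difference has weights $O(n^{-2})$. Since $|g_{kk}|\le h_k$, Lemma A.1 gives $\|\sigma^Te_i\|_t\le CF$, so the linear part has $L_t$ norm at most $Cn^{1/t-2}F$. By (A.3) and orthogonality of the $u_i^Tu_j$, the quadratic part has $L_t$ norm at most $Cn^{2/t-3}F$.

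In the second sum of (A.4), substitute $z_i=\sigma+u_i+d_i$. For the $\sigma$ part and the $u_i$ part, terms involving different sets of observations are orthogonal. Their $L_2$ norms are therefore at most $C\Upsilon^{1/2}/n$ and $Cn^{-3/2}F$. The $d_i$ part has $L_t$ norm at most $Cn^{1/t-2}F$ by (A.3). By orthogonality again, the third sum has $L_2$ norm at most $Cn^{-2}F$. The first assertion follows.

For the second, identify the vectorization of $n^{-1/2}\Gamma_1Z\Gamma_2^T$ with $\bar u=n^{-1}\sum_j\tilde u_j$. Both have law $N(0,A/n)$. Then
$$\widetilde T_n-\Delta-\widetilde V=(n^{-2}-c_n)\sum\nolimits^*\tilde e_i^T\tilde e_j+\frac1{n^2}\sum_j\Big\{\|\tilde u_j\|^2-\mathrm{tr}A+2\tilde u_j^Td_j+\sum_{k\ne l}P_{kl}Q_{kl}\xi_{kj}\xi_{lj}\Big\}.$$
The first term has $L_t$ norm at most $Cn^{2/t-3}F$. The expressions in braces are i.i.d. and centered, with $L_t$ norm at most $CF$. An application of (A.1) completes the proof. $\square$

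The next lemma is uniform over all linear functionals, whatever the relative sizes of their two parts. Let $d_K$ denote the Kolmogorov distance.

**Lemma A.3.** *Under (A-i), for every $f\in\mathbb R^{pq}$ and $m\ge1$,*
$$d_K\Big(\sum_{j\le m}f^Te_j,\ \sum_{j\le m}f^T\tilde e_j\Big)\le Cm^{-\gamma}\log(2m).$$

*Proof of Lemma A.3.* Omit the observation index and write
$$X=f^Tu=\sum_{k<l}B_{kl}w_kw_l,\qquad Y=f^Td=\sum_k\theta_k\xi_k.$$
Put $v=EX^2=\sum_{k<l}B_{kl}^2$, $\varphi_k=Ee^{\mathrm i\theta_k\xi_k}$, $\varphi=\prod_k\varphi_k$ and $\varrho=\sum_k(1-|\varphi_k|^2)$. We compare $\phi=Ee^{\mathrm i(X+Y)}$ with $\tilde\phi=e^{-v/2}\varphi$. Note that $|\tilde\phi|\le e^{-(v+\varrho)/2}$.

Since $Ew_k=0$, we have $|Ew_ke^{\mathrm i\theta_k\xi_k}|^2\le1-|\varphi_k|^2$. Independence and the Cauchy–Schwarz inequality then give
$$|EXe^{\mathrm iY}|\le v^{1/2}\varrho.$$
Also $E|e^{\mathrm iY}-\varphi|^2=1-|\varphi|^2\le\varrho$ and $|e^{\mathrm iY}-\varphi|\le2$. By Hölder's inequality and (A.2),
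$$|EX^2(e^{\mathrm iY}-\varphi)|\le\|X\|_s^2\,\|e^{\mathrm iY}-\varphi\|_{1/\gamma}\le Cv\varrho^\gamma.$$
Expand $e^{\mathrm iX}$ to second order, with remainder $O(|X|^{2+2\gamma})$. As $2+2\gamma\le\min(s,3)$, we obtain
$$|\phi-\tilde\phi|\le C(v+\varrho)^{1+\gamma}\qquad\text{when }v+\varrho\le1.$$
Hence there is a constant $r_0>0$ such that $v+\varrho\le r_0$ implies $|\phi|\le e^{-(v+\varrho)/4}$. In that case
$$|\phi^m-\tilde\phi^m|\le Cm(v+\varrho)^{1+\gamma}e^{-(m-1)(v+\varrho)/4}\le Cm^{-\gamma}.$$
Choose $v_0\in(0,r_0/2)$ with $e^{-r_0/4}+v_0^{1/2}<1$. If $v\le v_0$ and $v+\varrho>r_0$, then $|\phi|$ and $|\tilde\phi|$ are at most $|\varphi|+v^{1/2}\le e^{-r_0/4}+v_0^{1/2}$. Thus $|\phi^m-\tilde\phi^m|\le Cm^{-\gamma}$ whenever $v\le v_0$.

The lemma is trivial if $v=0$. Otherwise, rescale $f$ so that $mv=1$ and apply the preceding bound to $\omega f$. The characteristic functions of the two sums differ by at most $Cm^{-\gamma}$ for $|\omega|\le(v_0m)^{1/2}$. They also differ by at most $2|\omega|$, because the sums differ by at most $2$ in $L_1$. The second sum has a density bounded by one. Esseen's smoothing inequality gives the result. $\square$

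**Lemma A.4.** *Assume (A-i) and $\delta=O(\kappa)$. If $V=O_P(\kappa)$ or $\widetilde V=O_P(\kappa)$, then both statements hold, and*
$$c_n^2\sum_{i\ne j}\psi(e_i,e_j)^2=O_P(\kappa^2),\qquad c_n^2\sum_{i\ne j}\psi(\tilde e_i,\tilde e_j)^2=O_P(\kappa^2).$$

*Proof of Lemma A.4.* We use two published inequalities, each with an absolute constant $C_0$.

- De la Peña and Montgomery-Smith [3]: let $X_i$ be i.i.d., let $(X_i')$ be an independent copy, and let $f$ be a symmetric kernel. Put $R=\sum_{i\ne j}f(X_i,X_j)$ and $R'=\sum_{i\ne j}f(X_i,X_j')$. Then $\Pr(|R|>x)\le C_0\Pr(C_0|R'|>x)$, and the same holds with $R$ and $R'$ interchanged.
- Montgomery-Smith [14]: partial sums $R_m$ of i.i.d. variables satisfy $\Pr(|R_m|>x)\le C_0\Pr(C_0|R_n|>x)$ for $m\le n$.

Let $(e_j')$ be an independent copy of $(e_j)$, and put $V'=c_n\sum_{i,j}\psi(e_i,e_j')$. Define $\widetilde V'$ likewise. By Lemma A.1, $\|\psi(e_i,e_i')\|_t\le CF$. By (A.1), the terms with $i=j$ contribute $O_P(n^{-\gamma}\delta)$ to $V'$. The first inequality therefore shows that $V=O_P(\kappa)$ if and only if $V'=O_P(\kappa)$. The same holds with tildes.

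The variable $V'$ is affine in $\sum_ie_i$ given $(e_j')$, and affine in $\sum_je_j'$ given $(e_i)$. Two conditional applications of Lemma A.3 give $d_K(V',\widetilde V')\to0$. Hence all four variables are $O_P(\kappa)$.

We now use a randomization argument in the manner of Giné and Zinn [5]. Apply the second inequality conditionally, once for each sample. It shows that $c_n\sum_{i\in I,j\in J}\psi(e_i,e_j')=O_P(\kappa)$, with tail bounds uniform over nonrandom sets $I$ and $J$.

Let $\epsilon_i,\epsilon_j'$ be independent random signs. Given the signs, $c_n\sum_{i,j}\epsilon_i\epsilon_j'\psi(e_i,e_j')$ is a signed sum of four such sums, so it is $O_P(\kappa)$. Given the observations instead, (A.2) with $s=4$ and the Paley–Zygmund inequality apply. They show that its square is at least $\frac12c_n^2\sum_{i,j}\psi(e_i,e_j')^2$ with probability bounded below by an absolute constant. This sum of squares is therefore $O_P(\kappa^2)$.

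The first inequality with the kernel $\psi^2$ gives the assertion for the $e_j$. The argument for the $\tilde e_j$ is identical. $\square$

*Proof of Theorem 2.1.* By Lemma A.2, it suffices to compare $V/\kappa$ and $\widetilde V/\kappa$. Lemma A.4 gives the assertion about boundedness.

Fix an integer $B\ge2$. Give the observations independent labels $\ell_i$, uniform on $\{1,\dots,B\}$ and independent of all other variables. Put
$$V_B=\frac{B}{B-1}\,c_n\sum_{i\ne j}1\{\ell_i\ne\ell_j\}\psi(e_i,e_j),$$
and define $\widetilde V_B$ likewise. The indicators belonging to distinct unordered pairs are pairwise independent. Hence
$$E\{(V_B-V)^2\mid e_1,\dots,e_n\}=\frac{2c_n^2}{B-1}\sum_{i\ne j}\psi(e_i,e_j)^2.$$
Lemma A.4 and the conditional Chebyshev inequality give, for every $\varepsilon>0$,
$$\lim_{B\to\infty}\limsup_{n\to\infty}\Pr(|V_B-V|>\varepsilon\kappa)=0. \tag{A.5}$$
The same holds with tildes.

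Given the labels and the observations outside one label class, $V_B$ is an affine function of the sum of the $e_i$ in that class. We may therefore replace $e_i$ by $\tilde e_i$ one class at a time, applying Lemma A.3 conditionally at each step. For fixed $B$, all class sizes tend to infinity in probability, so $d_K(V_B,\widetilde V_B)\to0$. Together with (A.5), this proves the theorem. $\square$

*Proof of Corollary 2.1.* Put $\bar d=n^{-1}\sum_jd_j$. Expanding (4) gives $\widetilde T_n-\Delta=U+L+R$, where
$$U=2\sigma^T\bar u+\|\bar u\|^2-\frac{\mathrm{tr}A}n,\qquad R=2\bar d^T\bar u+\frac1{n^2}\sum_{i\ne j}d_i^Td_j+\frac1{n^2}\sum_j\sum_{k\ne l}P_{kl}Q_{kl}\xi_{kj}\xi_{lj}.$$
By (A.1) and (A.3), $\|R\|_t\le C(\eta+n^{-\gamma}\delta)=o(\tau)$.

The variable $U$ is independent of $L$. Since $\sigma^TA\sigma=\sum_{k<l}(g_{kl}+g_{lk})^2$, Lemma A.1 gives
$$\mathrm{Var}(U)=4\sigma^TA\sigma/n+2\,\mathrm{tr}(A^2)/n^2=\tau^2\{1+o(1)\}.$$
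Diagonalizing $A$ writes $U$ as $\sum_i\{\alpha_iN_i+\beta_i(N_i^2-1)\}$, with independent standard normal $N_i$ and $0\le\beta_i\le2\lambda_1\nu_1/n=o(\tau)$. For $m\ge3$, the $m$th cumulant of $U$ is $O\{(\max_i\beta_i)^{m-2}\mathrm{Var}(U)\}$. Hence $d_K(U,\tau N)\to0$. Finally, $\Upsilon\le\lambda_1\nu_1F=o(n^2\tau^2)$, so Theorem 2.1 applies and proves (i).

For (ii), Lemma A.1 gives $G^2\le H^2\le\lambda_1\nu_1F$, so $\eta=o(\tau)$. Take $\kappa^2=\tau^2+\mathrm{Var}(L)$. Each summand of $L$ has variance at most $\mathrm{Var}(L)/n$. Uniform integrability then gives Lindeberg's condition whenever $\mathrm{Var}(L)>0$, so $(\tau N+L)/\kappa\Rightarrow N(0,1)$.

It remains to identify the variance. The vectors $u_1$ and $d_1$ are uncorrelated, and $\|\mathrm{Var}(d_1)\|_F\le CG$. Thus
$$\mathrm{Var}(V)=4\,\mathrm{Var}(\sigma^Te_1)/n+2c_n\|\mathrm{Var}(e_1)\|_F^2=\kappa^2\{1+o(1)\}.$$
Lemma A.2 with $t=2$ gives $\mathrm{Var}(\widehat T_n)/\kappa^2\to1$. $\square$

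*Proof of Corollary 2.2.* Assumption (A-i) holds for $2<s<2\beta$. In both cases $\delta=(2p)^{1/2}/n$, $p\to\infty$ and $\Upsilon\le1$, so Theorem 2.1 applies with $\kappa=\delta$. Write $\bar\xi_k=n^{-1}\sum_j\xi_{kj}$. In the two cases, (4) becomes
$$\widetilde T_n=(1+\bar\xi_1)^2-\frac1{n^2}\sum_j\xi_{1j}^2+\frac Yn,\qquad \widetilde T_n=\frac{(\bar\xi_1-\bar\xi_2)^2}4-\frac1{4n^2}\sum_j(\xi_{1j}^2+\xi_{2j}^2)+\frac Yn.$$
Here $Y$ is a centered chi-square variable with $p-1$ degrees of freedom, independent of the data. Subtracting $\Delta$ and dividing by $\delta$ gives the stated limits. $\square$

The exponent $4/3$ in the next proof is that of Littlewood's inequality [12]. The dyadic summation in its first part is a standard device of real interpolation.

**Lemma A.5.** *If $s>8/3$ or $q=1$, then $G\le C\Lambda_s$ and $H^2\le C\Lambda_sF$.*

*Proof of Lemma A.5.* First let $t>4/3$. Let $X$ and $Y$ be positive semidefinite matrices of operator norm at most one, with $\mathrm{rank}(Y)\le m$. Hölder's inequality and $|Y_{kl}|\le(Y_{kk}+Y_{ll})/2$ give
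$$\sum_{k,l}|X_{kl}Y_{kl}|^{4/3}\le\Big(\sum_{k,l}X_{kl}^2|Y_{kl}|\Big)^{2/3}\Big(\sum_{k,l}Y_{kl}^2\Big)^{1/3}\le m. \tag{A.6}$$
For $j\ge0$, let $P_j$ and $Q_j$ be the spectral parts of $P$ and $Q$ with eigenvalue indices in $[2^j,2^{j+1})$. Then $P\circ Q=\sum_jE_j$, where
$$E_j=\Big(\sum_{i\ge j}P_i\Big)\circ Q_j+P_j\circ\Big(\sum_{i>j}Q_i\Big).$$
Put $\rho_j=\lambda_{2^j}\nu_{2^j}$. We have $|E_j|_\infty\le2\rho_j$, and $|E_j|_{4/3}\le2\rho_j2^{3j/4}$ by (A.6). The $2^i$th largest absolute entry of $P\circ Q$ is therefore at most
$$f_i=2\sum_{j>i}\rho_j+2\sum_{j\le i}2^{3(j-i)/4}\rho_j.$$
With $c=\min(1/t,\,3/4-1/t)>0$, we have $2^{i/t}f_i\le2\sum_j2^{-c|i-j|}2^{j/t}\rho_j$. Young's convolution inequality and monotonicity of the eigenvalues yield
$$G^t\le\sum_i2^if_i^t\le C\sum_j2^j\rho_j^t\le C\Lambda_s^t.$$
For a diagonal matrix $J$ of independent random signs, von Neumann's trace inequality gives
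$$\sum_kh_k^2=E\,\mathrm{tr}(P^2JQ^2J)\le\sum_m\lambda_m^2\nu_m^2\le\Lambda_s^2.$$
Hence $H^2\le|(h_k)|_{4/3}^2\le|(h_k)|_1|(h_k)|_2\le F\Lambda_s$.

Now let $q=1$ and $t\le4/3$. Rescale and relabel so that $\nu_1=\sum_kb_k^2=1$ and $|b_1|\ge|b_2|\ge\cdots$, with $b_k=0$ for $k>r$. Let $I_i=\{k\le r:2^i\le k<2^{i+1}\}$ and $\beta_i=2^{i/2}|b_{2^i}|$. Then $\sum_i\beta_i^2\le2$. Since $\lambda_m\le\Lambda_sm^{3/2-2/t}$,
$$r_i:=\Big\{\sum_{k\in I_i}(P^2)_{kk}\Big\}^{1/2}\le\Big(\sum_{m\le2^i}\lambda_m^2\Big)^{1/2}\le\min(F,\,C\Lambda_s2^{2\gamma i}).$$
For $i\le j$, Hölder's inequality bounds the $\ell_t$ norm of the block $I_i\times I_j$ of $P\circ Q$ by
$$\beta_i\beta_j2^{-(i+j)/2}\,2^{(i+j)(1/t-1/2)}r_i\le C\Lambda_s\beta_i\beta_j2^{-\gamma(j-i)}.$$
Summing over the blocks gives $G\le C\Lambda_s$. Similarly, $h_k=|b_k|(P^2)_{kk}^{1/2}$ gives
$$H\le\sum_i\beta_i2^{-\gamma i}r_i\le C\sum_i\min(F2^{-\gamma i},\Lambda_s2^{\gamma i})\le C(F\Lambda_s)^{1/2}.\qquad\square$$

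*Proof of Theorem 3.1.* **(a) implies (b).** Lemma A.5 and $\lambda_1\nu_1\le\Lambda_s$ give $\eta=o(\delta)$. By Lemma A.1,
$$0\le\tau^2-\delta^2\le2\Delta^2/n^2+8\lambda_1\nu_1\Delta/n. \tag{A.7}$$
For any vector $\theta$ with $|\theta|_{1/\gamma}\le1$, the Cauchy–Schwarz and Hölder inequalities give
$$\Big(\sum_k\theta_kg_{kk}\Big)^2=\Big(\sigma^T\sum_k\theta_kv_k\Big)^2\le\Delta\sum_{k,l}\theta_k\theta_lP_{kl}Q_{kl}\le\Delta G.$$
By duality $|(g_{kk})|_t^2\le\Delta G$, and (A.1) yields
$$\|L\|_t^2\le Cn^{2/t-2}\Delta G\le C\Delta\eta. \tag{A.8}$$
Under (A-iii), it follows that $\tau/\delta\to1$ and $L=o_P(\delta)$. Corollary 2.1(i) gives (2). Clearly (b) implies (c).

For the converses we use rare large atoms, as in lower bounds for heavy-tailed mean estimation [4]. For $i=0,1,2$, let $\mathcal L_i(\pi,\theta)$ be the symmetric law whose square is $1-\theta+\theta/\pi$ with probability $i\pi$, and $1-\theta$ otherwise. We call the first outcome a *jump*. The variance is $1+(i-1)\theta$. If $\pi\to0$ and $\theta=K\pi^\gamma$ with $K$ bounded, the standardized laws have bounded $s$th moments, because $\pi(\theta/\pi)^t=K^t$.

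Suppose that (a) fails. We work along a subsequence of large $n$ on which $n^{2/t-2}\Lambda_s\ge c\delta$ for some $c>0$. For the other $n$, take $x_j$ and $y_j$ independent and Gaussian.

**If $s\ge8/3$, then (c) fails.** In the cases under consideration, $\Lambda_s^t=\sum_m(\lambda_m\nu_m)^t$. For each $m$ with $\lambda_m\nu_m>0$, set
$$\pi_m=(\lambda_m\nu_m/\Lambda_s)^{t/2}/(4n),\qquad\theta_m=K\pi_m^\gamma.$$
Choose $K$ so that
$$\sum_m\lambda_m\nu_m\theta_m^2=K^2(4n)^{2/t-2}\Lambda_s=2\delta.$$
Then $K$ is bounded. Let the $m$th principal components of $x$ and $y$ be
$$(\lambda_m/2)^{1/2}(X_m+X_m')\qquad\text{and}\qquad(\nu_m/2)^{1/2}(X_m-X_m'),$$
where all $X_m,X_m'$ are independent. Generate the remaining principal components from further independent signs.

In the null model, $X_m$ and $X_m'$ have law $\mathcal L_1(\pi_m,\theta_m)$. In an alternative model, for each $m$ one of them has law $\mathcal L_2(\pi_m,\theta_m)$ and the other has law $\mathcal L_0(\pi_m,\theta_m)$. All these models are admissible. The null model has $\Delta=0$, and every alternative has $\Delta=2\delta$.

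Mix the alternatives uniformly. For fixed $m$, consider the $2n$ sampled values of $X_m$ and $X_m'$. Under both the null model and the mixture, each value jumps with probability $\pi_m$, and any two jump together with probability at most $2\pi_m^2$. Under both laws, therefore, the probability of no jump is at least $1-2n\pi_m$. Each of the $2n$ single-jump patterns has probability at least $\pi_m-4n\pi_m^2$. The two laws of the pattern are thus within $8n^2\pi_m^2$ in total variation. By independence over $m$, the laws of the whole sample are within $8n^2\sum_m\pi_m^2=1/2$.

If (c) held, $\Pr(T_n>\delta)$ would tend to $1-\Phi(1)$ under the null model. It would tend to $\Phi(1)$ along every sequence of alternatives, hence uniformly over them, and hence under the mixture. This is impossible because $2\Phi(1)-1>1/2$.

**If $s<8/3$ and $q=1$, then (b) fails under $H_0$.** Take $\nu_1=1$. Choose a power of two $m$ with $m^{2/t-3/2}\lambda_m\ge\Lambda_s/2$. Let $\mathcal H$ be the symmetric Sylvester–Hadamard matrix of order $m$. Then $\Pi=(I_m+m^{-1/2}\mathcal H)/2$ is an orthogonal projection, and all its entries have absolute value at least $1/(8\sqrt m)$.

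Let the columns of $O$ be the first $m$ eigenvectors of $\Sigma_1$. Put $\Gamma_0=(\lambda_m/2)^{1/2}O\Pi$ and
$$\Gamma_1=\big(\Gamma_0,\ \Gamma_0,\ (\Sigma_1-\lambda_mO\Pi O^T)^{1/2}\big),\qquad \Gamma_2=(2m)^{-1/2}(1_m^T,\,-1_m^T,\,0).$$
This model has the prescribed covariances and $\Sigma_*=0$. For $k,l\le2m$, we have $|P_{kl}Q_{kl}|\ge\lambda_mm^{-3/2}/32$, and exactly half of these entries are positive.

Give the first $2m$ components the law $\mathcal L_1(\pi,\theta)$, where $\pi=1/(8nm)$, $\theta=K\pi^\gamma$ and $K$ is fixed. Let the other components be random signs. Let $\mathcal E$ be the event that exactly two jumps occur, at $w_{ki}$ and $w_{lj}$ with $i\ne j$ and $P_{kl}Q_{kl}>0$. Then
$$\Pr(\mathcal E)=n(n-1)m^2\pi^2(1-\pi)^{2nm-2}\ge1/128.$$

Condition on a jump pattern in $\mathcal E$. The observations remain independent and centered. Since $\sum_{k\le2m}v_k=0$, the conditional means of $z_i$ and $z_j$ are $(\theta/\pi)v_k$ and $(\theta/\pi)v_l$, and those of the other $z$'s vanish. By (A.4), for large $n$ the conditional mean of $\widehat T_n$ is
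$$2\alpha_{ij}(\theta/\pi)^2P_{kl}Q_{kl}\ge c_1K^2n^{2/t-2}m^{2/t-3/2}\lambda_m\ge c_2K^2\delta,$$
where $c_1,c_2>0$ do not depend on $K$.

Conditionally, $\widehat T_n$ is a polynomial of degree at most four in independent signs. For a nonzero centered polynomial $f$ of this kind, (A.2) with $s=4$ and Hölder's inequality give
$$\|f\|_2\le C_0\|f\|_1=2C_0Ef_+\le2C_0\|f\|_2\Pr(f>0)^{1/2}$$
with an absolute constant $C_0$. Thus $\widehat T_n$ is at least its conditional mean with probability bounded below by an absolute constant. It follows that $\Pr(\widehat T_n\ge c_2K^2\delta)\ge c_3>0$ for large $n$, where $c_3$ does not depend on $K$. For large $K$, this contradicts (2). $\square$

*Proof of Corollary 3.1.* We first show that $\widehat\delta/\delta\to1$ in probability. The variables $x_i^Tx_j$, $i<j$, are orthogonal with second moment $\mathrm{tr}(\Sigma_1^2)$. Hence
$$\|(x_i-\bar x_{1,ij})^T(x_j-\bar x_{2,ij})-x_i^Tx_j\|_2^2\le C\,\mathrm{tr}(\Sigma_1^2)/n.$$
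So $W_{1n}$ differs from $c_n\sum_{i\ne j}(x_i^Tx_j)^2$ by at most $Cn^{-1/2}\mathrm{tr}(\Sigma_1^2)$ in $L_1$.

This U-statistic is an average, over permutations, of means of $\lfloor n/2\rfloor$ independent terms. Each term has mean $\mathrm{tr}(\Sigma_1^2)$ and, by (A.2), $L_t$ norm at most $C\,\mathrm{tr}(\Sigma_1^2)$. By (A.1), $W_{1n}/\mathrm{tr}(\Sigma_1^2)\to1$ in probability. The same argument applies to $W_{2n}$. For $q=1$, (A.1) and (A.2) also show that the sample variance of $y$ is ratio-consistent.

By passing to subsequences, we may assume that $\Delta/\delta$ is bounded or tends to infinity. In the first case, Theorem 3.1 gives the result. In the second, (A.7) and (A.8) give $\tau=o(\Delta)$ and $L=o_P(\Delta)$. Corollary 2.1(i) with $\kappa=\Delta$ then shows that $\widehat T_n/\Delta\to1$ in probability, so the rejection probability tends to one. $\square$
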